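\documentclass[runningheads]{llncs}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\renewcommand\theequation{\arabic{section}.\arabic{equation}}

\begin{document}

\title{Coding within predetermined dictionaries by minimizing capped errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Coding by minimizing capped errors}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Ganesan's theorem that, for a discrete memoryless channel with finite alphabets, every large enough dictionary inside a suitable set of words contains a reliable code of positive rate. We cap the error probability of each word at~\(\epsilon,\) choose a decoder that minimizes the sum of the capped errors and keep the words lying below the cap. One comparison of decoders shows that there are many such words, and the term~\(H(Y|X)\) lost in the original rate does not arise. The same argument proves Ganesan's companion theorem on binary channels with independent substitutions and erasures.

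\vspace{0.1in} \noindent \textbf{Key words:} Predetermined dictionaries, capped errors, maximal error probability.

\vspace{0.1in} \noindent \textbf{AMS 2000 Subject Classification:} Primary: 94A15, 94A24.
\end{abstract}

\setcounter{equation}{0}
\section{Introduction}\label{intro}
The channel coding theorem~\cite{shan,cov} guarantees reliable codes when any input word may serve as a codeword. Ganesan~\cite{gan} asked what remains possible when the codewords must come from a \emph{dictionary} fixed in advance. His main result~\cite[Theorem 2]{gan} concerns a discrete memoryless channel with finite alphabets, input~\(X\) and output~\(Y.\) It provides a large set of words within which every dictionary of rate about~\(\alpha\) contains a reliable code of rate about~\(\alpha-H(Y|X)-H(X|Y),\) whenever this is positive. The proof intersects three typical sets, bounds the degrees on both sides of a bipartite graph and greedily packs disjoint sets of outputs.

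The classical techniques can also be adapted to dictionaries. In random coding one bounds the mean error over an ensemble, fixes a good codebook and then expurgates it to control the maximal error; see Lomnitz and Feder~\cite{lom} for a short form of the ensemble bound and Yang and Meng~\cite{yang} for a form using lists of candidate inputs. In Feinstein's method~\cite{fein} one adds codewords successively and keeps track of the probability, under an auxiliary output distribution, of the outputs already used. Closest in spirit to our argument is the work of Barman and Fawzi~\cite{bar}, who treat coding as an optimization problem and bound the average error of a greedy code through the gain from adding one word.

In this paper we minimize a single quantity over all decoders, namely the sum of the error probabilities of the words of the dictionary, each \emph{capped} at~\(\epsilon.\) The words below the cap have maximal error less than~\(\epsilon\) by definition, and one comparison shows that they are numerous. No ensemble, expurgation or iteration is required, nor any upper bound on the size or measure of a decoding set. Besides this comparison, we use only the weak law of large numbers and Markov's inequality. The rate obtained is about~\(\alpha-H(X|Y),\) which improves on~\cite{gan}. The classical techniques can reach this rate too, so the contribution we claim is the proof.

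In Section~\ref{sec_gen} we state the result for general channels, and in Section~\ref{sec_pf} we prove it. Section~\ref{sec_bin} applies the same argument to the binary channels of~\cite[Theorem 1]{gan}.

\setcounter{equation}{0}
\section{General channels}\label{sec_gen}
Fix a discrete memoryless channel~\(p_{Y|X}\) from a finite alphabet~\({\cal X}\) of size~\(N \geq 2\) to a finite alphabet~\({\cal Y},\) and a distribution~\(p_X\) on~\({\cal X}.\) Let~\((X,Y)\) have the law~\(p_X(x)p_{Y|X}(y|x).\) With logarithms to the base~\(N,\) put
\[H(X) := -\mathbb{E}\log p_X(X), \qquad H(X|Y) := -\mathbb{E}\log p_{X|Y}(X|Y)\]
and define~\(H(Y|X)\) similarly.

\subsection*{Dictionaries}
We write~\(\Gamma_x \in {\cal Y}^n\) for the random output when the word~\(x \in {\cal X}^n\) is sent. A \emph{dictionary} is a set~\({\cal D}\) of input words, a \emph{code} in~\({\cal D}\) is a nonempty subset~\({\cal C} \subseteq {\cal D}\) and a \emph{decoder} is a map~\(g\) from outputs to~\({\cal C}.\) The (maximal) error probability is
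\begin{equation}\label{q_def}
q({\cal C},g) := \max_{x \in {\cal C}} \mathbb{P}\left(g(\Gamma_x) \neq x\right).
\end{equation}
It is harmless to let~\(g\) take values outside~\({\cal C},\) since replacing these values by a fixed word of~\({\cal C}\) cannot increase~(\ref{q_def}). In particular, a code can be cut down to any smaller positive size without increasing its error probability.

\begin{theorem}\label{thm_gen}
For the channel and input distribution above, let~\(0 < \alpha \leq H(X)\) and~\(\epsilon > 0.\) For all large~\(n\) there is a set~\({\cal B}_n \subseteq {\cal X}^n\) with~\(\#{\cal B}_n \geq N^{n(H(X)-2\epsilon)}\) such that the following holds. Whenever~\({\cal D}_n \subseteq {\cal B}_n\) has at least~\(N^{n(\alpha-2\epsilon)}\) words and
\begin{equation}\label{rate}
0 < R \leq \alpha - H(X|Y) - 4\epsilon,
\end{equation}
there are a code~\({\cal C}_n \subseteq {\cal D}_n\) of size~\(\lceil N^{nR} \rceil\) and a decoder~\(g_n\) with~\(q({\cal C}_n,g_n) < \epsilon.\)
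\end{theorem}
Theorem~2 of~\cite{gan} is this statement for~\(0 < R < \alpha-H(Y|X)-H(X|Y)-7\epsilon.\) Since~\(H(Y|X) \geq 0,\) it is contained in Theorem~\ref{thm_gen}. Choosing~\(\alpha = H(X)\) and~\({\cal D}_n = {\cal B}_n,\) we also recover Shannon's result that every positive rate below the mutual information~\(H(X)-H(X|Y)\) is achievable.

\subsection*{Example}
Let~\(h(t) := -t\log_2 t-(1-t)\log_2(1-t),\) with~\(h(0)=0.\) For the binary symmetric channel with crossover probability~\(t\) and uniform input, both conditional entropies equal~\(h(t).\) Up to multiples of~\(\epsilon,\) the rate in~\cite{gan} is therefore~\(\alpha-2h(t)\) and the rate in~(\ref{rate}) is~\(\alpha-h(t).\) For~\(\alpha=1\) and~\(t=0.2,\) the former is negative while the latter is the capacity, about~\(0.278.\)

\setcounter{equation}{0}
\section{Proof of Theorem~\ref{thm_gen}}\label{sec_pf}
We first show that a dictionary contains a large code as soon as the receiver can place the transmitted word on a short list. We then obtain such lists from the law of large numbers.

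\subsection{Minimizing capped errors}
In this subsection~\(x \mapsto \Gamma_x\) is any channel with a finite input set~\({\cal X}_0\) and a finite output set~\({\cal Y}_0.\) To each output~\(y\) we attach a \emph{list}~\(L(y) \subseteq {\cal X}_0.\) The lists play the role of the conflict sets of~\cite{gan}.

\begin{proposition}\label{prop_cap}
Let~\(0 < \epsilon \leq 1\) and let~\({\cal D} \subseteq {\cal X}_0\) be nonempty. Suppose that every list has at most~\(K\) words and that
\begin{equation}\label{list_cond}
\mathbb{P}\left(x \notin L(\Gamma_x)\right) \leq \frac{\epsilon}{2}
\end{equation}
for every~\(x \in {\cal D}.\) Then there are a code~\({\cal C} \subseteq {\cal D}\) with~\(\#{\cal C} \geq \frac{\epsilon}{2K}\,\#{\cal D}\) and a decoder~\(g\) with~\(q({\cal C},g) < \epsilon.\)
\end{proposition}

\subsection*{Proof of Proposition~\ref{prop_cap}}
\emph{Decoder and code}: Among the finitely many maps~\(g : {\cal Y}_0 \rightarrow {\cal D},\) choose one that minimizes
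\[\Phi(g) := \sum_{z \in {\cal D}} \min\left\{\mathbb{P}\left(g(\Gamma_z) \neq z\right),\,\epsilon\right\},\]
and let~\({\cal C} := \{z \in {\cal D} : \mathbb{P}(g(\Gamma_z) \neq z) < \epsilon\}.\) Only the size of~\({\cal C}\) needs proof.

\medskip\noindent\emph{Size of the code}: We claim that every~\(x \in {\cal D}\) satisfies
\begin{equation}\label{cover}
\sum_{z \in {\cal C}} \mathbb{P}\left(x \in L(\Gamma_z)\right) \geq \frac{\epsilon}{2}.
\end{equation}
If~\(x \in {\cal C},\) the term~\(z=x\) is already at least~\(1-\epsilon/2 \geq \epsilon/2.\) If~\(x \notin {\cal C},\) modify~\(g\) so that it outputs~\(x\) whenever~\(x \in L(y),\) and consider the terms of~\(\Phi.\)
\begin{itemize}
\item The term of~\(x\) falls from~\(\epsilon\) to at most~\(\epsilon/2,\) by~(\ref{list_cond}).
\item The term of each~\(z \in {\cal C}\) rises by at most~\(\mathbb{P}(x \in L(\Gamma_z)),\) since outside this event the decision is unchanged.
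\item All other terms are at the cap and cannot rise.
\end{itemize}
As~\(\Phi\) cannot decrease, (\ref{cover}) follows. Summing~(\ref{cover}) over~\(x \in {\cal D}\) gives
\[\frac{\epsilon}{2}\,\#{\cal D} \leq \sum_{z \in {\cal C}} \mathbb{E}\,\#L(\Gamma_z) \leq K\,\#{\cal C},\]
as required.\qed

\medskip
Inequality~(\ref{cover}) may be viewed as a weighted form of the covering property in the Gilbert-Varshamov argument~\cite{huff}.

\subsection{Proof of Theorem~\ref{thm_gen}}
We may assume~\(\epsilon \leq 1.\) Otherwise, since~\(H(X) \leq 1,\) no~\(R\) satisfies~(\ref{rate}) and any single word serves as~\({\cal B}_n.\) We take~\(n\) so large that~\(N^{-n\epsilon} \leq \epsilon/2 \leq 1/2.\)

\medskip\noindent\underline{\emph{Step 1: The lists}}: Let~\((\mathbf{X},\mathbf{Y})\) consist of~\(n\) independent copies of~\((X,Y).\) Write~\(p(x)\) for the law of~\(\mathbf{X}\) and~\(p(x|y)\) for its law given~\(\mathbf{Y}=y.\) Put~\(K := N^{n(H(X|Y)+\epsilon)}\) and
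\[L(y) := \left\{x \in {\cal X}^n : p(x|y) \geq 1/K \text{ and } p(x) \leq N^{-n(H(X)-\epsilon)}\right\},\]
with~\(L(y)\) empty if~\(\mathbb{P}(\mathbf{Y}=y)=0.\) Since~\(p(\cdot|y)\) sums to one, \(\#L(y) \leq K.\) The variables~\(-\log p(\mathbf{X}|\mathbf{Y})\) and~\(-\log p(\mathbf{X})\) are sums of~\(n\) i.i.d.\ terms with means~\(H(X|Y)\) and~\(H(X),\) respectively. By the weak law of large numbers,
\[\delta_n := \mathbb{P}\left(\mathbf{X} \notin L(\mathbf{Y})\right) \longrightarrow 0.\]

\noindent\underline{\emph{Step 2: The set~\({\cal B}_n\) and the code}}: Let~\({\cal B}_n\) be the set of all~\(x \in {\cal X}^n\) satisfying~(\ref{list_cond}). As in~\cite{gan}, we estimate its size by Markov's inequality:
\[\delta_n = \sum_{x} p(x)\,\mathbb{P}\left(x \notin L(\Gamma_x)\right) \geq \frac{\epsilon}{2}\,\mathbb{P}\left(\mathbf{X} \notin {\cal B}_n\right),\]
so~\(\mathbb{P}(\mathbf{X} \in {\cal B}_n) \geq 1/2\) for all large~\(n.\) Each~\(x \in {\cal B}_n\) lies on some list and so has~\(p(x) \leq N^{-n(H(X)-\epsilon)}.\) Hence
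\[\#{\cal B}_n \geq \frac{1}{2}\,N^{n(H(X)-\epsilon)} \geq N^{n(H(X)-2\epsilon)}.\]
Finally, Proposition~\ref{prop_cap} applies to any~\({\cal D}_n \subseteq {\cal B}_n\) as in the Theorem. It yields a code in~\({\cal D}_n\) with error probability less than~\(\epsilon\) and size at least
\[\frac{\epsilon}{2K}\,N^{n(\alpha-2\epsilon)} \geq N^{n(\alpha-H(X|Y)-4\epsilon)} \geq N^{nR},\]
and we keep~\(\lceil N^{nR} \rceil\) of its words.\qed

\setcounter{equation}{0}
\section{Binary channels}\label{sec_bin}
Proposition~\ref{prop_cap} does not assume stationarity, and so it also covers the other result of~\cite{gan}. Suppose that bit~\(i\) of a word~\(x \in \{0,1\}^n\) is flipped with probability~\(p_f(i),\) erased with probability~\(p_e(i)\) and otherwise left intact, independently for different~\(i.\) Set
\[\mu_f(n) := \sum_{i=1}^{n} p_f(i) \quad\text{and}\quad \mu_e(n) := \sum_{i=1}^{n} p_e(i).\]

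\begin{theorem}\label{thm_bin}
For the binary channel above, suppose that
\[r := \limsup_n \frac{\mu_f(n)+\mu_e(n)}{n} < \frac{1}{2}.\]
Let~\({\cal D}_n \subseteq \{0,1\}^n\) be arbitrary dictionaries with~\(\#{\cal D}_n \geq 2^{\alpha n},\) let~\(0 < R < \alpha-h(r)\) and let~\(\epsilon>0.\) For all large~\(n\) there are a code~\({\cal C}_n \subseteq {\cal D}_n\) of size~\(\lceil 2^{nR} \rceil\) and a decoder~\(g_n\) with~\(q({\cal C}_n,g_n) < \epsilon.\)
\end{theorem}
Theorem~1 of~\cite{gan} has~\(p := \limsup_n (2\mu_f(n)+\mu_e(n))/n\) in place of~\(r,\) and assumes in addition that~\(\mu_f(n)\) and~\(\mu_e(n)\) tend to infinity. It follows from Theorem~\ref{thm_bin} because~\(r \leq p\) and~\(h\) is increasing on~\([0,1/2].\)

\subsection*{Proof of Theorem~\ref{thm_bin}}
We may assume~\(\epsilon \leq 1.\) Choose~\(s \in (r,1/2)\) with~\(R < \alpha-h(s).\) Given an output~\(y,\) fill its erased positions with zeros and let~\(L(y)\) be the Hamming ball of radius~\(sn\) around the resulting word. Since~\(s^k(1-s)^{n-k}\) decreases in~\(k,\)
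\[1 \geq \sum_{k \leq sn} \binom{n}{k} s^k(1-s)^{n-k} \geq 2^{-nh(s)}\,\#L(y),\]
and we may take~\(K = 2^{nh(s)}.\)

The transmitted word is on the list unless the number~\(T\) of flipped or erased bits exceeds~\(sn.\) The variance of~\(T\) is at most~\(n/4,\) and for large~\(n\) its mean is at most~\(n(r+s)/2.\) Chebyshev's inequality then gives
\[\mathbb{P}(T > sn) \leq \frac{1}{n(s-r)^2} \leq \frac{\epsilon}{2}\]
for large~\(n,\) so that~(\ref{list_cond}) holds for every word. By Proposition~\ref{prop_cap}, \({\cal D}_n\) contains a code with error probability less than~\(\epsilon\) and at least~\(\frac{\epsilon}{2}\,2^{n(\alpha-h(s))}\) words. This exceeds~\(2^{nR}\) for large~\(n,\) and we keep~\(\lceil 2^{nR} \rceil\) of the words.\qed

\end{document}
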